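# From Critical Points to Correct Images: Sharp Recovery Guarantees for Safeguarded Deep CS-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. embed a neural network in an $\ell_p$-regularized iteration for compressed sensing MRI (CS-MRI), screen its outputs, and obtain convergence to a critical point. Criticality alone does not make a reconstruction reliable, since the zero image is always critical. We strengthen their theorem to a guarantee about the true image, for every network and starting point, with a fixed regularization parameter and a more permissive safeguard. Under a standard condition on the sampling matrix, every limit is accurate once the number of samples exceeds, up to logarithmic factors, an effective size of the image. This size is at most the sparsity times the $q$-th power of the dynamic range above the threshold, where $q=2(1-p)/(2-p)$. One good network output removes the dynamic-range factor. With a margin condition, the iterates converge linearly to the unique global minimizer. A converse for every sampling matrix shows that the threshold has the right order. We also determine the worst-case error exponent on compressible images.

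**Index Terms.** Compressed sensing, MRI reconstruction, deep learning, nonconvex optimization, sample complexity.

## I. Introduction

CS-MRI estimates an image from a fraction of its Fourier coefficients. Deep networks do this quickly, but they may invent structures or erase real ones. Liu, Zhang, Cheng, Luo and Fan [1] therefore place the network inside a descent method for an $\ell_p$-regularized energy, $0<p<1$. Their main theorem states that the proximal steps are square summable and that the iterates converge to a critical point.

This leaves reliability open. The energy has many local minimizers, including the zero image, and the network influences which one is reached. We determine when *every* reachable limit is close to the true image. Our contributions are as follows.

- We bound the distance from the limit to the true image, uniformly over networks and starting points, and bound the number of inaccurate iterates. Under a margin condition we obtain the global minimizer at an explicit linear rate (Theorem 1).
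- We show that, for every sampling matrix, some image whose effective size is a constant multiple of the number of samples admits a limit that misses its whole support (Theorem 2).
- We find the worst-case error exponent on weak-$\ell_\theta$ balls. It is the optimal one exactly when $\theta\ge q$ (Theorem 3).

Convergence itself needs no new hypothesis. The stronger conclusions require enough well-placed samples, and we verify their hypotheses for variable-density Fourier sampling and Gaussian noise.

## II. Related Work

### A. Convergence of $\ell_p$ algorithms

Convergence to critical points usually follows from the Kurdyka–Łojasiewicz method [2], which we also use for Theorem 1(a). Hu et al. [3] prove linear convergence when the limit is a local minimizer. Newton-type methods have faster local rates under conditions at the limit [4], [5], and reweighted methods can avoid strict saddles [6]. These results do not locate the limit relative to the true image. Global minimization is strongly NP-hard in general [7].

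### B. Recovery by nonconvex methods

The closest recovery result we know is that of Hu, Hu and Yang [8]. Under restricted isometry, they reach an approximate true solution by adding continuation or truncation to iterative thresholding. We use neither, and allow an arbitrary network to intervene at every step.

Loh and Wainwright [9] control all stationary points for weakly convex penalties with a side constraint. They exclude $\ell_p$ because zero is always a local minimizer. We borrow their device of testing the optimality equation against the error, and apply it to fixed points of the thresholding map. Fixed points were used to analyze hard thresholding by Cartis and Thompson [10]. For $\ell_p$ message passing with Gaussian matrices, Zheng et al. [11] show that the outcome can depend on initialization.

### C. Learned reconstruction

Safeguards give convergence of learned convex solvers [12], and architectural constraints give convergence to critical points of learned energies [13]. General limits on hallucination are studied in [14]. Our question is how many samples an energy safeguard needs to prevent it.

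## III. Method

### A. Problem formulation

Let $B=PFA\in\mathbb C^{m\times n}$ be the product of the mask, the Fourier transform and an orthonormal wavelet basis. More generally, $B$ may be any matrix with $\|B\|\le1$, such as a normalized multi-coil operator. We read the penalty of [1] in the usual separable sense:

$$
\Phi(\alpha)=f(\alpha)+\lambda\|\alpha\|_p^p,\qquad f(\alpha)=\tfrac12\|B\alpha-y\|^2,\qquad \|\alpha\|_p^p=\sum_i|\alpha_i|^p .
$$

Write $\langle u,v\rangle=\operatorname{Re}(u^*v)$, and let $z_{(j)}$ be the $j$-th largest modulus of an entry of $z$.

Our sampling condition is the robust width property of Cahill and Mixon [15], which is weaker than restricted isometry. For some $K\ge1$ and $0<\mu\le1$,

$$
\|Bh\|^2\ge\mu\|h\|^2\quad\text{whenever}\quad\|h\|_1\le2\sqrt K\,\|h\|. \tag{W}
$$

### B. Deep optimization framework

Fix a step size $0<\eta<1$. The **prior module** is the set-valued map

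$$
\mathcal P(w)=\arg\min_\alpha\ \tfrac12\|\alpha-w+\eta\nabla f(w)\|^2+\eta\lambda\|\alpha\|_p^p .
$$

We use $\psi(u)=\lambda p|u|^{p-2}u$ for $u\ne0$, and the constants

$$
q=\frac{2(1-p)}{2-p},\quad \tau=\big(2(1-p)\eta\lambda\big)^{\frac1{2-p}},\quad G=(2-p)\lambda\tau^{p-1}=\frac{\tau}{q\eta},\quad \kappa=\frac{\eta(1-\eta)}2 .
$$

The **fidelity and data-driven modules** may propose any vector. For a fixed $\gamma>0$, the **checking module** only has to ensure the inequality in

$$
\Phi(w^{k+1})\le\Phi(\alpha^k)-\gamma\min\{\|w^{k+1}-\alpha^k\|^2,\tau^2\},\qquad \alpha^{k+1}\in\mathcal P(w^{k+1}). \tag{1}
$$

A rejection sets $w^{k+1}=\alpha^k$. We call any sequence satisfying (1), from any $\alpha^0$, a *run*.

The sequences analyzed in [1] are runs. Proposition 1 there gives (1) with $\gamma=\inf_kC^k$, which its convergence proof needs to be positive. That proposition uses the test $\|v-\alpha\|\le\varepsilon\|\beta-\alpha\|$, where $v$ is the network output and $\beta$ its proximal correction. The algorithm in [1] instead prints $\|v-\beta\|$ on the left. We follow the proposition, because the printed test does not imply descent: for a small step, $v=0$ gives $\beta=0$ and passes.

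### C. Theoretical investigations

All proofs are in the Supplemental Materials. The first proposition collects standard facts.

**Proposition 1.** *Let $\alpha\in\mathcal P(w)$, $\xi=(w-\alpha)/\eta-\nabla f(w)$ and $e=\nabla f(\alpha)+\xi$. Then $\|\xi\|_\infty\le G$. If $\alpha_i\ne0$, then $|\alpha_i|\ge\tau$, $\xi_i=\psi(\alpha_i)$ and $|w_i-\eta\nabla_if(w)|\ge\eta G$. Moreover,*

$$
\Phi(w)-\Phi(\alpha)\ge\frac{1-\eta}{2\eta}\|\alpha-w\|^2\ge\kappa\|e\|^2. \tag{2}
$$

Fix a reference vector $z$, for instance the significant coefficients of the true image. Let $S$ be its support, $s=|S|$ and $r=y-Bz$. For an energy level $E$, put

$$
N_0(z)=\max_j\ j\Big(\frac{z_{(j)}}\tau\Big)^q,\qquad N_1(z,E)=s^{1-q}D^q,\qquad D=\frac{(E-\lambda\|z\|_p^p)_+}{\lambda\tau^p}.
$$

The *effective size* of $z$ is $N(z,E)=\max\{s,\min\{N_0,N_1\}\}$. Our sample condition is

$$
N(z,E)\le c_pK,\qquad c_p=(p^2/8)^{2/(2-p)}. \tag{3}
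$$

**Proposition 2.** *Assume (W) and (3). Let $\alpha\in\mathcal P(w)$ satisfy $\Phi(\alpha)\le E$, and put $h=\alpha-z$, $t=\|h\|$, $V=\|h_{S^c}\|_p^p$. One of the following holds.*

*(A) $\|Bh\|^2\ge\mu t^2$.*

*(B) $V\ge K^{1-p/2}t^p>0$, $\ \|h\|_1\le2K^{1-1/p}V^{1/p}$, and*

$$
\|Bh\|^2+\tfrac12\lambda pV\le\langle r,Bh\rangle+\|e\|t. \tag{4}
$$

**Remark 1.** In case (A) the data detect the error. In case (B) the error is spread over so many coefficients that the penalty pushes against it.

To state the main result, put

$$
\hat\tau=\Big(\frac{\lambda p}\mu\Big)^{\frac1{2-p}},\qquad b=\hat\tau+\frac G\mu,\qquad R=K^{\frac12-\frac1p}\Big(\frac E\lambda\Big)^{\frac1p},
$$

$$
\delta=\min\Big\{\frac{p^2E}{4R},\frac{\mu\tau}2\Big\},\qquad T=\frac E{\kappa\delta^2}.
$$

For fixed $p,\eta,\mu$, each of $G,\hat\tau,b$ is a constant multiple of $\tau$.

**Theorem 1.** *(a) Every run satisfies*

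$$
\sum_k\big(\|w^{k+1}-\alpha^k\|+\|\alpha^{k+1}-w^{k+1}\|\big)<\infty
$$

*and converges to a critical point $\alpha^*\in\mathcal P(\alpha^*)$.*

*Now assume (W) and (3), where $E>0$ and $E\ge\Phi(w^{k_0})$ for some $k_0\ge1$.*

*(b) The limit satisfies*

$$
\|\alpha^*-z\|\le\mathcal E:=\max\Big\{\frac{\|r\|}{\sqrt\mu}+\frac{G\sqrt s}\mu,\ \ K^{\frac12-\frac1p}\Big(\frac{\|r\|^2}{2p\lambda}\Big)^{\frac1p}\Big\}.
$$

*All but at most $T$ indices $k\ge k_0$ satisfy $\|\alpha^k-z\|\le2\mathcal E+\tau$.*

*(c) If also*

$$
\|r\|\le\sqrt{\mu K}\,\hat\tau,\qquad\|B^*r\|_\infty\le\mu\hat\tau/8, \tag{5}
$$

*then $\|\alpha^*-z\|\le2b\sqrt s$.*

*(d) Suppose, in addition to (5), that $(B^*r)_i=\psi(z_i)$ and $|z_i|\ge4b$ for $i\in S$. Then $z$ is the unique global minimizer of $\Phi$, $\alpha^*=z$, and*

$$
\Phi(\alpha^k)-\min\Phi\le E\,(1+\kappa\mu)^{T+k_0-k}\qquad(k\ge k_0).
$$

*For all large $k$, $\alpha^k$ has support $S$ and $\|\alpha^k-z\|^2\le4(\Phi(\alpha^k)-\min\Phi)/\mu$.*

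**Remark 2.** If $\max\{s,N_0(z)\}\le c_pK$, then (3) holds for every $E$. The conclusions then hold for every network and start, with $k_0=1$.

The quantity $N_1$ measures what a good network adds. Suppose a single accepted proposal $w$ satisfies

$$
\tfrac12\|Bw-y\|^2+\lambda\|w-z\|_p^p=O(s\lambda\tau^p).
$$

Then $N(z,\Phi(w))=O(s)$, whatever the dynamic range.

**Theorem 2.** *Let $\|B\|\le1$, $n\ge2m$, $1\le s\le m$ and $a\ge\tau(128m/s)^{1/q}$. There are an $s$-sparse $x$ with $as/4\le\|x\|_1\le2as$ and, for the noiseless data $y=Bx$, a local minimizer $\bar\alpha$ of $\Phi$ such that:*

- *$\mathcal P(\bar\alpha)=\{\bar\alpha\}$;*
- *$\bar\alpha$ and $x$ have disjoint supports, so $\|\bar\alpha-x\|\ge\|x\|\ge a\sqrt s/4$;*
- *both $N_0(x)$ and $N_1(x,\Phi(\bar\alpha))$ are at most $2s(a/\tau)^q$.*

**Remark 3.** The constant sequence $\bar\alpha$ is a run. A network can also reach $\bar\alpha$ in one accepted step from any start with energy at least $\Phi(\bar\alpha)+\gamma\tau^2$.

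For the smallest allowed $a$, the effective size is at most $256m$. Yet the error is at least $q\eta\mu(m/s)^{1/q}/4$ times the bound in Theorem 1(b). Thus $c_pK$ in (3) cannot be replaced by $256m$. Rescaled Gaussian matrices with $m\asymp n$ satisfy (W) with $K\asymp m$ and $\mu\asymp1$ [15], so for them the threshold is sharp up to a constant factor.

## IV. Extensions to Practical Scenarios

### A. Extension 1: Compressible images

For $0<\theta<2$, let $\mathcal X_\theta=\{x:x_{(j)}\le j^{-1/\theta}\text{ for all }j\}$. Define the worst-case error under the best fixed parameter by

$$
\mathrm{Err}_\theta=\inf_{\lambda>0}\ \sup_{x\in\mathcal X_\theta}\ \sup_{\text{runs with }y=Bx}\|\alpha^*-x\| .
$$

**Theorem 3.** *Assume $n\ge2m$, (W) and $c_pK\ge1$. With positive constants depending only on $p$ and $\theta$,*

$$
c\,m^{-\zeta}\le\mathrm{Err}_\theta\le\frac C{\eta\mu}K^{-\zeta},\qquad\zeta=\frac{1-\theta/2}{\max\{\theta,q\}} .
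$$

*The lower bound does not use (W).*

The optimal exponent for general decoders is $1/\theta-1/2$ [16, Ch. 10]. For $K\asymp m$ and fixed $\eta,\mu$, the framework therefore attains it exactly when $\theta\ge q$. For the value $p=0.8$ used in [1], this means $\theta\ge1/3$.

### B. Extension 2: Variable-density Fourier sampling

We adapt the local-coherence sampling of Krahmer and Ward [17] to the unweighted fidelity term. Let $U=FA$ and $\chi_j=\max_i|U_{ji}|$. For two-dimensional Haar wavelets, $\|\chi\|^2=O(\log n)$ [17, Thm. 6.2]. Draw $M\le n$ frequencies independently from

$$
\nu_j=\frac1{2n}+\frac{\chi_j^2}{2\|\chi\|^2},
$$

and let $P$ keep the distinct ones. Assume $n\ge3$.

**Proposition 3.** *For an absolute $c>0$, let $K=cM/(\|\chi\|^2\log^4n)$ and $\mu=M/(24n\log_2n)$. If $K\ge1$, then (W) holds with probability at least $1-2/n$.*

At a fixed acceleration factor, the upper and lower bounds above therefore match up to powers of $\log n$ for Fourier–Haar imaging.

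### C. Extension 3: Global optimality with noisy data

Let $y=Bx+\omega$, where the real and imaginary parts of the entries of $\omega$ are independent $\mathcal N(0,\sigma^2)$. Let $x$ have $s$ nonzero entries with fixed moduli in $[x_{\min},x_{\max}]$. Their phases are uniform, and independent of each other and of $\omega$.

**Proposition 4.** *Assume (W), $\max\{s,2N_0(x)\}\le c_pK$, $x_{\min}\ge8b$, and, for a small absolute $c>0$,*

$$
\sigma\sqrt m\le c\sqrt{\mu K}\,\hat\tau,\qquad(\sigma+\lambda x_{\min}^{p-1})\sqrt{\log n}\le c\mu^2\hat\tau .
$$

*With probability at least $1-2/n$, there is a vector $z$ with the support of $x$ and $\|z-x\|_\infty\le\hat\tau/8$ for which Theorem 1(d) applies to every run.*

For Fourier–Haar imaging at fixed $p$, $\eta$ and acceleration factor, choose $\lambda$ so that $x_{\min}/\tau$ is a sufficiently large power of $\log n$. The hypotheses then hold when

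$$
m\ge s\,(x_{\max}/x_{\min})^q\operatorname{polylog}n,\qquad\sigma\le x_{\min}/\operatorname{polylog}n .
$$

## V. Conclusion

Above a sample threshold governed by $q=2(1-p)/(2-p)$, an energy safeguard forces every network to an accurate image, and with a margin to the global optimum. Below it, completely wrong limits can occur for any sampling matrix. Our lower bounds range over all starting points and do not single out the zero-filled one. We have not optimized constants, run experiments, or treated the Rician model of [1].

## Supplemental Materials

### Proof of Proposition 1

Put $u=w-\eta\nabla f(w)=\alpha+\eta\xi$. Each $\alpha_i$ minimizes $\frac12|v-u_i|^2+\eta\lambda|v|^p$ over $v\in\mathbb C$.

If $\alpha_i\ne0$, stationarity gives $\xi_i=\psi(\alpha_i)$. Comparison with $v=0$ gives $(1-p)\eta\lambda|\alpha_i|^p\le|\alpha_i|^2/2$. Hence $|\alpha_i|\ge\tau$ and $|\xi_i|\le G$. Also $|u_i|=|\alpha_i|+\eta\lambda p|\alpha_i|^{p-1}$. This expression increases for $|\alpha_i|\ge\tau$ and equals $\eta G$ at $\tau$.

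If $\alpha_i=0$ and $\xi_i\ne0$, comparison with $v=\tau\xi_i/|\xi_i|$ gives $|\xi_i|\le\tau/(2\eta)+\lambda\tau^{p-1}=G$.

Comparing $\alpha$ with $w$ in the definition of $\mathcal P$, and using that $\nabla f$ is 1-Lipschitz, gives the first inequality in (2). The second follows from $e=(\eta^{-1}I-B^*B)(w-\alpha)$, which gives $\|e\|\le\|w-\alpha\|/\eta$. ∎

### Proof of Proposition 2

Since $e=B^*Bh-B^*r+\xi$,

$$
\|Bh\|^2=\langle e,h\rangle+\sum_i\langle(B^*r)_i-\xi_i,h_i\rangle. \tag{6}
$$

For every $i$ we have $\langle\xi_i,\alpha_i\rangle=\lambda p|\alpha_i|^p\ge0$. Off $S$, this gives $\langle\xi_i,h_i\rangle=\lambda p|h_i|^p$. On $S$, it gives $-\langle\xi_i,h_i\rangle\le G|z_i|$, and the bound $G|h_i|$ holds as well. Therefore

$$
\|Bh\|^2+\lambda pV\le\langle r,Bh\rangle+\|e\|t+GJ,\qquad J=\sum_{i\in S}\min\{|h_i|,|z_i|\}\le\sqrt s\,t. \tag{7}
$$

Suppose (A) fails. Then $t>0$ and $\|h\|_1>2\sqrt Kt$. Since $s\le K$, the number $H=\|h_{S^c}\|_1$ satisfies $H\ge\sqrt Kt$ and $\|h\|_1\le2H$. Hölder's inequality gives $H^{2-p}\le Vt^{2-2p}$. Eliminating $H$, and then $t$, yields

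$$
V\ge K^{1-p/2}t^p,\qquad H^p\le K^{p-1}V .
$$

These are the first two claims of (B). By (7), it remains to show $GJ\le\lambda pV/2$. This is trivial for $z=0$, so let $z\ne0$.

*Case $N_0\le c_pK$.* At most $\min\{N_0(\tau/u)^q,t^2/u^2\}$ terms of $J$ exceed $u$. Integrate over $u>0$, splitting at the crossing point $u_0=(t^2/(N_0\tau^q))^{1-p/2}$:

$$
J\le\Big(\frac1{1-q}+1\Big)\frac{t^2}{u_0}=\frac2pN_0^{1-p/2}\tau^{1-p}t^p .
$$

Using $G\le2\lambda\tau^{p-1}$ and $c_p^{1-p/2}=p^2/8$, we obtain $GJ\le\frac p2\lambda K^{1-p/2}t^p\le\lambda pV/2$.

*Case $N_1\le c_pK$.* Subadditivity gives $E/\lambda\ge\|\alpha\|_p^p\ge\|z\|_p^p-\|h_S\|_p^p+V$. Also $\|h_S\|_p^p\le s^{1-p/2}t^p\le V/8$. Hence $V\le2D\tau^p$. Since $t\le K^{1/2-1/p}V^{1/p}$,

$$
GJ\le2\lambda V\sqrt s\,K^{\frac12-\frac1p}(2D)^{\frac1p-1}
=2^{\frac1p}\lambda V\Big(\frac{N_1}K\Big)^{\frac{2-p}{2p}}
\le\Big(\frac{p^2}4\Big)^{\frac1p}\lambda V\le\frac{\lambda pV}2 .\qquad∎
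$$

### Proof of Theorem 1

Write $e^k$ for the vector $e$ associated with $\alpha^k\in\mathcal P(w^k)$. Let $\rho_k=\Phi(\alpha^k)-\lim_j\Phi(\alpha^j)$ and $d_k=\rho_k-\rho_{k+1}\ge0$.

**(a)** Since $d_k\to0$, (1) and (2) give, for large $k$,

$$
\|w^{k+1}-\alpha^k\|+\|\alpha^{k+1}-w^{k+1}\|+\|e^{k+1}\|\le C\sqrt{d_k}. \tag{8}
$$

Nonzero entries have modulus at least $\tau$, so the support is eventually a fixed set $I$. If $I$ is empty, then $d_k=0$ eventually.

Otherwise, the restriction of $\Phi$ to $\mathbb C^I$ is real analytic near the cluster set, which is compact by coercivity. Its gradient at $\alpha^k$ is $e^k_I$. The Łojasiewicz inequality says that a real analytic $g$ satisfies $|g-g(x)|^\vartheta\le C\|\nabla g\|$ near any given point $x$, for some $\vartheta\in(0,1)$. A finite cover of the cluster set thus gives $\rho_{k+1}^\vartheta\le C'\sqrt{d_k}$ for large $k$.

If $d_k>0$ and $\rho_{k+1}\ge\rho_k/2$, concavity gives

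$$
\sqrt{d_k}\le2C'd_k\rho_k^{-\vartheta}\le\frac{2C'}{1-\vartheta}\big(\rho_k^{1-\vartheta}-\rho_{k+1}^{1-\vartheta}\big).
$$

If $\rho_{k+1}<\rho_k/2$, then $\sqrt{d_k}\le4(\sqrt{\rho_k}-\sqrt{\rho_{k+1}})$. Both bounds telescope, so (8) is summable. The graph of $\mathcal P$ is closed, so the common limit of $\alpha^k$ and $w^k$ is a fixed point. It is critical by Fermat's rule.

**Preparation for (b)–(d).** By (1) and (2), $\kappa\sum_{k\ge k_0}\|e^k\|^2\le E$. So at most $T$ of these indices have $\|e^k\|\ge\delta$.

From now on, consider any $\alpha\in\mathcal P(w)$ with $\Phi(\alpha)\le E$ and $\|e\|<\delta$. Fixed points of energy at most $E$, including $\alpha^*$, are covered with $e=0$. Put $\Lambda=\frac12\lambda pK^{1-p/2}$. In case (B), $\lambda V\le E$ implies $t\le R$, so

$$
\Lambda t^{p-1}\ge\Lambda R^{p-1}=\frac{pE}{2R}\ge\frac{2\delta}p. \tag{9}
$$

**(b)** In case (A), insert $t\le\|Bh\|/\sqrt\mu$ into (7). This gives $\|Bh\|\le\|r\|+(\|e\|+G\sqrt s)/\sqrt\mu$, so $t\le\mathcal E+\|e\|/\mu$. Both claims follow in this case.

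In case (B), use $\langle r,Bh\rangle-\|Bh\|^2\le\|r\|^2/4\le\Lambda\mathcal E^p$ in (4) to get

$$
\Lambda t^p\le\Lambda\mathcal E^p+\|e\|t .
$$

For $e=0$ this gives $t\le\mathcal E$. In general, $t>2\mathcal E$ would imply $\|e\|\ge(1-2^{-p})\Lambda t^{p-1}\ge\delta$, by (9) and $1-2^{-p}\ge p/2$. Hence $t\le2\mathcal E$.

**(c)** We first exclude (B). Recall that $\lambda p=\mu\hat\tau^{2-p}$. If $V\ge K\hat\tau^p$, then $\|r\|^2/4\le\lambda pV/4$. If $V<K\hat\tau^p$, then (B) and (5) give

$$
\langle r,Bh\rangle\le\frac{\mu\hat\tau}8\|h\|_1\le\frac{\mu\hat\tau}4V(V/K)^{\frac1p-1}\le\frac{\lambda pV}4 .
$$

Either way, (4) yields $\|e\|t\ge\lambda pV/4\ge\Lambda t^p/2$. By (9), this contradicts $\|e\|<\delta$. So (A) holds.

For $i\notin S$, the $i$-th summand in (6) is at most $\mu\hat\tau|h_i|/8-\mu\hat\tau^{2-p}|h_i|^p$. This is nonpositive if $|h_i|\le\hat\tau$, and at most $\mu|h_i|^2/2$ otherwise. For $i\in S$, the summand is at most $\mu b|h_i|$. Thus $\mu t^2/2\le\|e\|t+\mu b\sqrt s\,t$. Taking $e=0$ proves (c).

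**(d)** We show that the summands with $i\in S$ are now also at most $\mu|h_i|^2/2$. If $|h_i|\ge2b$, this follows from the bound $\mu b|h_i|$.

If $|h_i|<2b$, every point $u$ of the segment from $z_i$ to $\alpha_i$ has $|u|\ge2b\ge2\hat\tau$. There the real derivative of $\psi$ has norm $\lambda p|u|^{p-2}\le\mu/2$. The summand equals $\langle\psi(z_i)-\psi(\alpha_i),h_i\rangle$, so the claim follows.

Consequently (6) and (A) give

$$
t\le2\|e\|/\mu. \tag{10}
$$

Every fixed point of energy at most $E$ therefore equals $z$. Global minimizers exist by coercivity, have energy at most $E$, and are fixed points by (2). So $z$ is the unique global minimizer and $\alpha^*=z$.

Since $\|e\|<\mu\tau/2$, (10) gives $t<\tau\le b$, so $\alpha$ has support $S$. Along the segment from $z$ to $\alpha$, the second derivative of $\Phi$ in direction $h$ is at least $\|Bh\|^2-\mu t^2/2\ge\mu t^2/2$. The gradient on $S$ is $0$ at $z$ and $e_S$ at $\alpha$. Hence

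$$
\mu t^2/4\le\Phi(\alpha)-\Phi(z)\le\|e\|t-\mu t^2/4\le\|e\|^2/\mu .
$$

With (1) and (2), this gives $(1+\kappa\mu)\rho_k\le\rho_{k-1}$ for all but at most $T$ indices $k>k_0$. At the other indices $\rho_k\le\rho_{k-1}$. As $\rho_{k_0}\le E$, the rate follows. ∎

### Proof of Theorem 2

Let $\Pi$ be the orthogonal projector onto the null vectors of $B$ supported on the first $2m$ coordinates. Its trace is at least $m$, so some set $S$ of $s$ coordinates has $\sum_{i\in S}\Pi_{ii}\ge s/2$. Averaging over signs gives a vector $\epsilon$, equal to $\pm1$ on $S$ and zero elsewhere, with $\langle\epsilon,\Pi\epsilon\rangle\ge s/2$. Then $h=a\Pi\epsilon$ satisfies

$$
Bh=0,\qquad\|h\|\le a\sqrt s,\qquad as/2\le\|h_S\|_1\le as .
$$

Let $(\bar u,\bar\alpha)$ minimize the coercive function

$$
\Psi(u,\alpha)=\tfrac12\|B(\alpha+u-h_S)\|^2+\tfrac G2\|u\|_1+\lambda\|\alpha\|_p^p
$$

over $u$ supported on $S$ and $\alpha$ supported off $S$. The assumption on $a$ says $(a/\tau)^{1-p}\ge(128m/s)^{1-p/2}$. Since $64^{1-p/2}\ge8$,

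$$
\min\Psi\le\Psi(0,-h_{S^c})\le\lambda(2m)^{1-p/2}(a\sqrt s)^p\le\lambda\tau^{p-1}as/8\le Gas/8. \tag{11}
$$

Thus $\|\bar u\|_1\le as/4$, and $x=h_S-\bar u$ has the stated $\ell_1$ bounds. Its support is disjoint from that of $\bar\alpha$.

For $y=Bx$, minimality and the triangle inequality give

$$
f(\alpha+v)+\lambda\|\alpha\|_p^p+\tfrac G2\|v\|_1\ge\Phi(\bar\alpha) \tag{12}
$$

for all $v$ supported on $S$ and $\alpha$ supported off $S$. For small $v$ we have $\lambda\|v\|_p^p\ge\frac G2\|v\|_1$, so $\bar\alpha$ is a local minimizer of $\Phi$.

Taking $\alpha=\bar\alpha$ and $v\to0$ in (12) gives $|\nabla_if(\bar\alpha)|\le G/2$ on $S$. By Proposition 1, every $\alpha^+\in\mathcal P(\bar\alpha)$ vanishes on $S$. Then (12) gives $\Phi(\alpha^+)\ge\Phi(\bar\alpha)$, and (2) forces $\alpha^+=\bar\alpha$.

Finally, $x_{(j)}\le2as/j$ for $j\le s$ gives $N_0(x)\le2s(a/\tau)^q$. Since $\Phi(\bar\alpha)\le\min\Psi$, (11) gives $D\le as/\tau$, and so $N_1\le s(a/\tau)^q$. ∎

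### Proof of Theorem 3

*Upper bound.* Choose $\lambda$ so that $\tau=(c_pK)^{-1/\max\{\theta,q\}}\le1$. Let $z$ keep the entries of $x$ of modulus at least $\tau$. Then $s\le\tau^{-\theta}\le c_pK$, and

$$
N_0(z)\le\max_{1\le j\le\tau^{-\theta}}j^{1-q/\theta}\tau^{-q}\le c_pK,\qquad
\|r\|^2\le\|x-z\|^2\le\int_0^\tau2u^{1-\theta}\,du=\frac{2\tau^{2-\theta}}{2-\theta}.
$$

The first term in $\mathcal E$ is at most $C\tau^{1-\theta/2}/(\eta\mu)$. Since $\lambda\ge\tau^{2-p}/2$ and $K\ge\tau^{-\theta}$, the second is at most $CK^{1/2-1/p}\tau^{1-\theta/p}\le C\tau^{1-\theta/2}$. Theorem 1(b) and the triangle inequality give the bound.

*Lower bound for $\theta\ge q$.* Take a null vector $x$ with at most $2m$ nonzero entries and $\sum_i|x_i|^\theta=1$. Then $x\in\mathcal X_\theta$ and $y=0$. The constant run at zero has error $\|x\|\ge(2m)^{1/2-1/\theta}$.

*Lower bound for $\theta<q$.* Let $\tau_0=\frac12(128m)^{-1/q}$. If $\tau\le\tau_0$, Theorem 2 with $s=1$ and $a=1/2$ gives $x\in\mathcal X_\theta$ and a run with error at least $1/8$.

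If $\tau>\tau_0$, let $x$ have $j=\lfloor m^{\theta/q}\rfloor$ entries equal to $\tau_0/2$ and no other nonzero entry. Then $x\in\mathcal X_\theta$. Each entry of a limit is zero or has modulus above $\tau_0$. The error is therefore at least $\sqrt j\,\tau_0/2\ge cm^{-\zeta}$. ∎

### Proof of Proposition 3

We use [16, Thm. 12.31]. Sample $M$ rows independently from an orthonormal system of $n$ functions bounded by $\Theta$, and divide by $\sqrt M$. If $M\ge C\Theta^2k\log^4n$, the resulting matrix has restricted isometry constant of order $k$ at most $1/2$, with probability at least $1-n^{-\log^3n}$.

The functions $j\mapsto U_{ji}/\sqrt{\nu_j}$ are orthonormal for $\nu$ and bounded by $\sqrt2\|\chi\|$. Apply the theorem with $k=\lceil400K\rceil$, and call the matrix $\tilde B$.

Let $\|h\|_1\le2\sqrt K\|h\|$. Split $h$ into blocks of $k$ entries by decreasing modulus. The norms of all blocks after the first sum to at most $\|h\|_1/\sqrt k\le\|h\|/10$. Hence

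$$
\|\tilde Bh\|\ge\big(0.9\sqrt{1/2}-0.1\sqrt{3/2}\big)\|h\|\ge\|h\|/2 .
$$

If frequency $j$ is drawn $M_j$ times, then $\|\tilde Bh\|^2=\sum_j\frac{M_j}{M\nu_j}|(Uh)_j|^2$. Chernoff's bound gives $\Pr(M_j\ge u)\le2^{-u}$ for $u\ge6M\nu_j$. So, with probability at least $1-1/n$, all $M_j\le\max\{6M\nu_j,2\log_2n\}$. Since $\nu_j\ge1/(2n)$, we then have $\|\tilde Bh\|^2\le(6n\log_2n/M)\|Bh\|^2$. This proves (W). ∎

### Proof of Proposition 4

Let $S$ be the support of $x$. By (W), $Q=B_S^*B_S\succeq\mu I$. For $i\in S$, define

$$
\tilde\psi_i(v)=\lambda p\max\{|v|,|x_i|/2\}^{p-2}v .
$$

Its Lipschitz constant $L_i=\lambda p(|x_i|/2)^{p-2}$ satisfies $L_i\le\mu/4$ and $L_i|x_i|\le4\lambda x_{\min}^{p-1}$. By contraction,

$$
u=Q^{-1}\big(B_S^*\omega-\tilde\psi(x_S+u)\big)
$$

has a unique solution $u\in\mathbb C^S$. Put $z=x+u$. Then $r=\omega-B_Su$ and $B_S^*r=\tilde\psi(z_S)$.

Represent each phase as $2\pi$ times the normal distribution function of a standard Gaussian variable. Subtracting two instances of the equation for $u$ shows that $u$ and $B^*r$ are Lipschitz functions of a standard Gaussian vector, with constant at most $C(\sigma+\lambda x_{\min}^{p-1})/\mu$. They have mean zero, because $(x,\omega)\mapsto(-x,-\omega)$ preserves the law and reverses their signs.

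Gaussian concentration and a union bound therefore give, with probability at least $1-1/n$,

$$
\max\{\|u\|_\infty,\|B^*r\|_\infty\}\le C'(\sigma+\lambda x_{\min}^{p-1})\sqrt{\log n}/\mu\le\mu\hat\tau/8 .
$$

Also, with probability at least $1-1/n$,

$$
\|\omega\|\le\sigma(\sqrt{2m}+\sqrt{2\log n})\le\sqrt{\mu K}\,\hat\tau/2 .
$$

On both events, $\|r\|\le\|\omega\|+\sqrt s\|u\|_\infty\le\sqrt{\mu K}\,\hat\tau$, so (5) holds. Moreover $|x_i|/2\le|z_i|\le2|x_i|$ on $S$. This gives $|z_i|\ge4b$, $(B^*r)_i=\psi(z_i)$ and $N_0(z)\le2N_0(x)\le c_pK$. All hypotheses of Theorem 1(d) hold for every $E$. ∎
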